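# Extrapolation Limits for Mixtures of Gaussian Copulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of Gaussian copulae are used to model joint crashes, often at levels that no observation has reached. This paper determines how far such a model can be extrapolated when its mixing law is unrestricted. The target is the probability that $K$ variables all fall below their $u$-quantiles, given that one specified variable does. For $K=2$ and known margins, there is an unbiased estimator with variance $O(1/n)$ uniformly in $u$, however small. For every $K\ge3$, uniformly consistent estimation is possible if and only if $\ln(1/u)=o(\ln^4n)$, whether or not the margins are known. For $K=3$ and $u\le 1/n$, the minimax risk is $\exp\{-(\ln^4n/\ln(1/u))^{1/3}\}$, up to constants in and in front of the exponent. A minimum distance fit to the empirical characteristic function attains the upper bounds for $K\ge 3$.

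**Key Words:** Analytic Continuation, Copula, Empirical Characteristic Function, Minimax Risk, Mixture, Near Tail Dependence.

## 1 Introduction

A nonsingular Gaussian copula has asymptotically independent tails. If its correlation is random and can approach one, joint extremes become almost as likely as under tail dependence, in the sense of Ledford and Tawn (1996). This was shown by Manner and Segers (2011); see also Hua and Joe (2011), and Sancetta and Satchell (2007) for the consequences for diversification. Sancetta (2013) estimates such mixtures from the empirical characteristic function, without keeping the correlation matrices away from singularity. André and Tawn (2025) use copulae of finite Gaussian mixtures to describe the body and the tails together.

A fit that is accurate in a global norm need not be accurate for rare events. An event of probability $u\ll1/n$ is unlikely to occur in a sample of size $n$, and an error of $n^{-1/2}$ is far larger than $u$. Extreme value methods go beyond the sample by assuming regular variation with a controlled remainder (e.g., de Haan and Sinha, 1999, Draisma et al., 2004), or a large deviation principle (de Valk, 2016). The question here is whether the mixture structure is enough on its own.

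The answer depends on the dimension. For two variables with known margins, every level can be handled at the parametric rate. For three or more, the last attainable levels have $\ln(1/u)$ just below the order of $\ln^4n$. This is so even for three variables, where the mixing law is identifiable. To my knowledge, no minimax bounds were previously available for this problem.

Section 2 states the results. Section 3 discusses them, records the origin of the methods, and gives an application to near tail dependence. Section 4 contains the proofs.

### 1.1 Statement of the Problem

Fix $K\ge2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Condition 1** *The observations $X^{(1)},\dots,X^{(n)}$, $n\ge2$, are independent copies of $X=(X_1,\dots,X_K)$, with law*
$$F_P=\int N(0,R)\,dP(R).$$
*Here $P$ is any law on the $K\times K$ correlation matrices $R=(\rho_{kl})$, including the singular ones.*

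Let $C_P$ be the copula of $X$ and $f_P$ its characteristic function. For $0<u\le1/2$, put $z=\Phi^{-1}(1-u)$. The quantity of interest is
$$\chi_P(u):=\frac{C_P(u,\dots,u)}{u}=\frac{\Pr(\min_kX_k>z)}{u}.$$
Its minimax risk is
$$r_n(u):=\inf_{\hat\chi}\sup_P\mathbb E|\hat\chi-\chi_P(u)|.$$
Write $r_n^*(u)\ge r_n(u)$ when $\hat\chi$ may only use the coordinatewise ranks. Such estimators apply to data with arbitrary unknown continuous margins.

Quantities indexed by $P$ are extended linearly to signed measures, and an index $R$ denotes a point mass. The total variation norm is $\|\bullet\|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

## 2 Estimation Beyond the Range of the Sample

Let $h_j$ be the orthonormal Hermite polynomials for $\phi$. Define
$$p_j=\frac1u\Big(\int_z^\infty h_j\phi\Big)^2,\qquad \mu_j=\frac{1}{\sqrt2}\binom{2j}{j}4^{-j},\qquad g_u(x,y)=e^{-y^2/2}\sum_{j\ge0}\frac{p_j}{\mu_j}h_j(x)h_j(y).$$

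**Theorem 1** *Let $K=2$. Under Condition 1, for all $P$ and $u$,*
$$\mathbb Eg_u(X)=\chi_P(u),\qquad \mathbb Eg_u(X)^2\le C.$$
*Moreover, $cn^{-1/2}\le r_n(u)\le Cn^{-1/2}$ for all $n$ and $u$.*

In higher dimensions we fit the mixture and plug it in. Let $f_n$ be the empirical characteristic function of the normal scores $\Phi^{-1}(\mathrm{rank}/(n+1))$. Let $|f|_W^2=\int|f(t)|^2W(t)\,dt$, where $W$ is the probability density proportional to $(1+|t|)^{-K-3}$.

**Condition 2** *The fitted mixing law $\hat P$ is a function of the ranks, and*
$$|f_n-f_{\hat P}|_W^2\le\inf_G|f_n-f_G|_W^2+1/n.$$

Set $\hat\chi(u)=\chi_{\hat P}(u)$ if $u\le n^{-1/4}$. For larger $u$, let $\hat\chi(u)$ be the empirical copula at $(u,\dots,u)$ divided by $u$. Finally, put
$$M_n(u):=\min\Big\{\ln n,\ \Big(\frac{\ln^4n}{\ln(1/u)}\Big)^{1/3}\Big\}.$$

**Theorem 2** *Let $K=3$. Under Conditions 1 and 2, for all $n$ and $u$,*
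$$ce^{-CM_n(u)}\le r_n(u)\le r^*_n(u)\le\sup_P\mathbb E|\hat\chi(u)-\chi_P(u)|\le Ce^{-cM_n(u)}.$$
*The first inequality holds for every $K\ge3$.*

**Theorem 3** *Let $K\ge3$. Under Conditions 1 and 2, for any sequence $u_n$,*
$$r_n(u_n)\to0\iff r_n^*(u_n)\to0\iff\ln(1/u_n)=o(\ln^4n).$$
*In that case, $\hat\chi(u_n)$ is consistent uniformly in $P$.*

The difference between pairs and triples remains exponentially large when only ranks are available.

**Theorem 4** *Let $K=2$. Under Condition 1, $r_n^*(u_n)\to0$ if $\ln(1/u_n)=o(n^2/\ln^2n)$, while $\liminf r_n^*(u_n)>0$ if $\ln(1/u_n)\ge n^4$.*

## 3 Discussion

### 3.1 Remarks on Conditions

Condition 1 places no restriction on $P$, but it is a substantial restriction on the data. The same law of $R$ governs ordinary and extreme observations, and this is what permits extrapolation. The upper bounds should not be used where that assumption is in doubt. The lower bounds apply to every larger model.

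Condition 2 is met by the equal weight greedy recursion of Sancetta (2013), run over all correlation matrices. Its excess squared distance after $J$ steps is at most $4\ln J/J$, so $J/\ln J\ge4n$ suffices. A single fit serves all levels $u$.

### 3.2 Remarks on Results

Crashes at level $u$ come from matrices with $1-\rho_{kl}=O(z^{-2})$, the regime of Hüsler and Reiss (1989). Mixtures of the resulting limit laws are studied by Engelke et al. (2015). The same matrices produce near ties, $X_k-X_l=O(1/z)$, in the middle of the sample.

For $K=2$, the difference is a univariate scale mixture, which determines its mixing law. For $K=3$, the differences are a mixture of centered bivariate Gaussians. Their characteristic function gives the Laplace transform of the random covariance matrix only at arguments of rank at most one. The remaining information lies in the dependence between the differences and $X_1$, which weakens as $z$ grows. Theorem 2 quantifies this loss. For example, at $u=n^{-\kappa}$, $\kappa\ge1$, the risk is a power of $1/n$ with exponent of order $\kappa^{-1/3}$.

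Several ideas are borrowed. The reduction of linear functional estimation to a modulus of continuity is due to Donoho and Liu (1991). The pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Orlitsky et al. (2016) find an extrapolation limit for unseen species, and Polyanskiy et al. (2017) use bounded analytic functions for related moduli. The measure in Lemma 1 is a matrix analogue of a Laguerre function.

Three questions are left open: the constant in the exponent of Theorem 2, the rate of convergence for $K\ge4$, and the range between the two bounds of Theorem 4.

### 3.3 Application to Nearly Tail Dependent Copulae

Under near tail dependence, $\chi_P(u)$ tends to zero slowly. The bounds above then control relative error.

**Corollary 1** *Fix $P$ such that $P(\min_{k,l}\rho_{kl}\ge1-x)\ge cx^a$ for some $a,c>0$ and all small $x$. Let $u_n\to0$. Then $C_P(u_n,\dots,u_n)$ can be estimated with relative error $o_p(1)$ in either of the following cases:*

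1. *$K=2$, the margins are known, and $\ln(1/u_n)=o(n^{1/(2a)})$;*
2. *$K=3$, only ranks are used, and $\ln(1/u_n)=o(\ln^4n/(\ln\ln n)^3)$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

Recall Mehler's formula: the standard bivariate normal density with correlation $|\rho|<1$ is $\phi(x)\phi(y)\sum_j\rho^jh_j(x)h_j(y)$. On the diagonal it gives
$$\sum_js^jh_j(x)^2=(1-s^2)^{-1/2}e^{sx^2/(1+s)}.\tag{1}$$
Integrating against $e^{-x^2/2}\phi(x)$ yields $2^{-1/2}(1-s)^{-1/2}$. Hence
$$\int h_j(x)^2e^{-x^2/2}\phi(x)\,dx=\mu_j\asymp(j+1)^{-1/2}.$$

We also need
$$h_j(x)^2e^{-x^2/2}\le C\min\{1,\ (1+|x|)(j+1)^{-1/2}\}.\tag{2}$$
The first bound is Cramér's inequality, and it implies the second when $x^2\ge j+1$. For smaller $x$, note that $y=h_je^{-x^2/4}$ solves $y''+(j+\frac12-\frac{x^2}4)y=0$. Therefore $y'^2+(j+\frac12-\frac{x^2}4)y^2$ decreases in $|x|$. Its value at zero is $O(\sqrt{j+1})$, which proves (2).

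By Parseval's identity, $\sum p_j=1$, and $\chi_R(u)=\sum p_j\rho^j$. By (2), the series for $g_u$ converges absolutely and is dominated by
$$C(1+|x|)^{1/2}(1+|y|)^{1/2}e^{(x^2-y^2)/4}.\tag{3}$$
Given $\rho$, we can write $X_1^2-X_2^2=\sqrt{1-\rho^2}(Z_1^2-Z_2^2)$ with independent standard normal $Z_1,Z_2$. Thus (3) is integrable. Since $\mathbb E[h_j(X_1)|X_2,\rho]=\rho^jh_j(X_2)$, termwise integration proves unbiasedness.

The same representation bounds the second moment of (3), uniformly over $|\rho|\ge1/2$. For $|\rho|\le1/2$, the joint density is at most $C\phi(x)$. Orthogonality in $x$ then gives
$$\mathbb E[g_u(X)^2|\rho]\le C\sum_jp_j^2/\mu_j\le C\sup_jp_j\sqrt{j+1}.$$
We have $p_0=u$ and, for $j\ge1$,
$$p_j=\frac{\phi(z)^2h_{j-1}(z)^2}{ju}\le\frac{C(1+z)}j\min\{1,2^je^{-z^2/6}\},$$
by (2), and (1) at $s=1/2$. Use the first term of the minimum if $j\ge z^2/8$ and the second otherwise. The supremum is then bounded uniformly in $z$. Averaging $g_u$ over the sample gives the upper bound on $r_n$.

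For the lower bound, give weight $p$ to the matrix of ones and weight $1-p$ to a matrix with $\rho_{12}=-1$. Then $\chi_P(u)=p$ is a Bernoulli parameter, so
$$r_n(u)\ge cn^{-1/2}\quad\text{for every }K\ge2.\qquad■\tag{4}$$

### 4.2 Proof of Theorem 2: Lower Bound

**Lemma 1** *Let $K=3$. There is an absolute constant $C_1$ with the following property. If $m$ is an integer, $C_1\le M\le m/C_1$ and $z^2M^3\ge C_1m^4$, then there are laws $P_\pm$ such that*
$$\|F_{P_+}-F_{P_-}\|\le C2^{-m},\qquad|\chi_{P_+}(u)-\chi_{P_-}(u)|\ge e^{-CM}.$$

**Proof.** We choose absolute constants in the following order: $\eta$ small, $\epsilon$ small relative to $\eta^2$, and $C_1$ large. The hypotheses give $z^2\ge C_1M$. Put $\gamma=\epsilon M/m$.

*Step 1: a signed measure on $2\times2$ matrices.* For complex symmetric $Q$, let
$$\Lambda(Q)=\Big(\frac{\det Q}{\det(Q+\gamma I)}\Big)^m\frac{(\det Q)^4}{\det(Q+I)^8}.$$
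Up to a constant, the reciprocal of the product of the two denominators is the Laplace transform of a sum of independent Wishart matrices. Multiplication by $\det Q$ corresponds to a differential operator. Hence $\Lambda(Q)=\int e^{-\operatorname{tr}Q\Sigma}d\nu_0(\Sigma)$ for $\operatorname{Re}Q\succ-\gamma I$, where $\nu_0$ is a real distribution supported on the positive semi-definite cone.

Take $Q=-\gamma I/2+iY$ with $Y$ real symmetric. The normal matrices $Q$ and $Q+\gamma I$ have eigenvalues with the same moduli $y_1\le y_2$. Therefore $|\Lambda(Q)|\le C\prod_ly_l^4(1+y_l)^{-8}$. Since
$$Q^{-1}-(Q+\gamma I)^{-1}=\gamma Q^{-1}(Q+\gamma I)^{-1},$$
the first and second derivatives of $\ln\Lambda$ are bounded by $CM(1+1/y_1)^2$ and $CM(1+1/y_1)^3$. So $\Lambda$ and its derivatives in $Y$ up to order two are bounded by $CM^2(1+|Y|)^{-4}$.

The symmetric matrices form a space of dimension three, on which $(1+|\Sigma|)^{-2}$ is square integrable. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\nu_0$ is a signed measure and
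$$\int e^{\gamma\operatorname{tr}\Sigma/2}\,d|\nu_0|\le Z:=CM^2.$$

Let $\nu$ be the translate of $\nu_0$ by $MI$. Its Laplace transform is $e^{-M\operatorname{tr}Q}\Lambda(Q)$, and its total mass is zero. Let $\nu_1$ be its restriction to $\operatorname{tr}\Sigma\le T:=8m/\gamma$. Then
$$\int_{\operatorname{tr}\Sigma>T}(\operatorname{tr}\Sigma/T)^m\,d|\nu|\le Ze^{\gamma M}\sup_{y\ge1}y^me^{-4my}\le Ze^{-3m}.\tag{5}$$
Moreover, $T/(z\sqrt M)\le8/(\epsilon\sqrt{C_1})$ is as small as we wish.

*Step 2: correlation matrices.* Regard $\Sigma$ as an operator on the plane $\mathbf 1^\perp\subset\mathbb R^3$, hence as a $3\times3$ matrix with $\Sigma\mathbf 1=0$. Let $d$ be its diagonal and $\Pi$ the projection onto the plane. Define
$$R(\Sigma)=\mathbf 1\mathbf 1'+z^{-2}\big[\Sigma-(d\mathbf 1'+\mathbf 1d')/2\big].$$
This matrix has unit diagonal. For $\tau\in\mathbb R^3$, write $b=\mathbf 1'\tau$ and $v^2=z^2b^2+M|\Pi\tau|^2$. On the support of $\nu_1$ we have $\Sigma\succeq M\Pi$ and $|d'\tau|\le T|\tau|$, so
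$$z^2\tau'R\tau=z^2b^2-b\,d'\tau+\tau'\Sigma\tau\ge v^2/2.\tag{6}$$
Thus $\nu_1$ can be viewed as a measure on positive definite correlation matrices. Let $P_\pm$ be its positive and negative parts divided by $Z$, each completed to a probability by an atom at the identity. By (5), the two added masses differ by at most $e^{-3m}$.

*Step 3: the laws of the data are close.* Under $R(\Sigma)$, the vector $D=z\Pi X$ has covariance $\Sigma$. The cross covariance
$$\kappa=\operatorname{Cov}(D,X_1)=\Pi(\Sigma e_1-d/2)/z$$
is linear in $\Sigma$. On the support of $\nu$,
$$r:=(\kappa'\Sigma^{-1}\kappa)^{1/2}\le\frac{C\operatorname{tr}\Sigma}{z\sqrt M}\le\frac{\operatorname{tr}\Sigma}{2T}.$$
For $r<1$, Mehler's formula expands the density of $(X_1,D)$ into the terms
$$r^jh_j(x)\,h_j(\kappa'\Sigma^{-1}D/r)\,\phi(x)\phi_\Sigma(D),\qquad j\ge0,$$
where $\phi_\Sigma$ is the Gaussian density on the plane. For any $r$, the $j$-th term has $L_1$ norm at most $r^j$. Its Fourier transform is
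$$e^{-t_1^2/2}\,\frac{(-t_1\,t'\kappa)^j}{j!}\,e^{-t'\Sigma t/2}.$$

The integral of this against $\nu$ is a $j$-th derivative of the Laplace transform of $\nu$ at the singular matrix $tt'/2$. It vanishes for $j<m$, because of the factor $(\det Q)^m$. Using (5) for $j<m$ and $r\le1/2$ for $j\ge m$,
$$\|F_{\nu_1}\|\le Z(me^{-3m}+2^{1-m}).$$
This proves the first assertion.

*Step 4: the crash probabilities differ.* For $\lambda\in\mathbb C^3$, put $\xi=\mathbf 1'\lambda$ and
$$Q(\lambda)=\Pi(\xi\operatorname{diag}\lambda-\lambda\lambda')\Pi/2,$$
viewed as an operator on the plane. Then $z^2\lambda'R\lambda/2=z^2\xi^2/2-\operatorname{tr}Q(\lambda)\Sigma$. Laplace inversion along $\lambda=\xi_0\mathbf 1/3+i\tau$, for any $\xi_0>0$, gives
$$u\chi_{\nu_1}(u)=\frac1{(2\pi)^3}\int_{\mathbb R^3}\frac{e^{z^2(\xi^2/2-\xi)}}{\lambda_1\lambda_2\lambda_3}\int e^{-\operatorname{tr}Q(\lambda)\Sigma}\,d\nu_1(\Sigma)\,d\tau.\tag{7}$$
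The integral converges absolutely by (6). Note that $Q(\xi\mathbf 1/3)=\xi^2I/6$, and that $\operatorname{tr}Q(\lambda)=\xi^2/3+|\Pi\tau|^2/2$ on the contour.

Near $\mathbf 1/3$, define
$$\Theta(\lambda)=z^2(\xi^2/2-\xi)-M\operatorname{tr}Q(\lambda)+m\ln\frac{\det Q(\lambda)}{\det(Q(\lambda)+\gamma I)}.$$
The last term is holomorphic and $O(\epsilon M)$ on a fixed neighborhood. The real function $\xi\mapsto\Theta(\xi\mathbf 1/3)$ has derivative $z^2(\xi-1)+O(M)$, so it has a critical point $\xi_0=1+O(M/z^2)$. By permutation symmetry, $\xi_0\mathbf 1/3$ is a critical point of $\Theta$. Use this $\xi_0$ in (7). For $|\tau|\le\eta$, we have $\operatorname{Re}Q(\lambda)\succ0$ and
$$\Theta(\lambda)=\Theta(\xi_0\mathbf 1/3)-v^2/2+O\big((\epsilon+M/z^2)v^2\big).$$

Let
$$B=(zM)^{-1}\exp\{z^2(\xi_0^2/2-\xi_0)-M\xi_0^2/3\}.$$
We split (7) into three contributions.

- Restrict to $|\tau|\le\eta$ and replace $\nu_1$ by $\nu$. The integrand is then $e^\Theta$ times a factor equal to a positive constant times $1+O(\eta)$. By the expansion of $\Theta$, the integral has real part at least $cBe^{-C\epsilon M}$.
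- By (5) and $\operatorname{Re}Q\succ0$, that replacement costs at most $CZBe^{-3m}$.
- By (6) and $\operatorname{tr}\Sigma\ge2M$, the integrand in (7) is at most $CZ(zMB)e^{-v^2/4}$. Since $v^2\ge M|\tau|^2$, the region $|\tau|>\eta$ contributes at most $CZBe^{-\eta^2M/8}$.

With our choice of constants, the first contribution dominates. As $u\le e^{-z^2/2}/z$, it follows that $\chi_{\nu_1}(u)\ge e^{-CM}$. Divide by $Z$ and subtract $e^{-3m}$ for the added atoms. ■

**Proof.** [Theorem 2, lower bound] Take $m=\lceil3\ln n\rceil$ and $M=\max\{C_1,(C_1m^4/z^2)^{1/3}\}$. If $n$ is large and $z^2$ exceeds a large multiple of $\ln n$, Lemma 1 applies, and $M\le C(1+M_n(u))$. The two laws of the sample differ by at most $Cn2^{-m}=o(1)$ in total variation. Le Cam's two point inequality gives the bound.

In the remaining cases, either $n$ is bounded or $M_n(u)\ge c\ln n$, and (4) suffices. For $K>3$, repeat the third coordinate. ■

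### 4.3 Proof of Theorem 2: Upper Bound

Here $\nu$ is a difference of two mixing laws. We use the two constants theorem in the following form. Suppose a function is holomorphic and bounded by $C$ in a sector, and bounded by $\delta$ on a given segment inside it. Then it is at most $C'\delta^{c'}$ on any given compact subset, with $C',c'>0$ independent of the function and of $\delta$.

Define
$$H_\nu(\theta)=e^{-\theta^2/2}\int e^{\theta\min_kx_k}\,dF_\nu(x).$$

**Lemma 2** *For any $K$ and $z\ge1$,*
$$|\chi_\nu(u)|\le C\sup_{z\le\theta\le2z}|H_\nu(\theta)|^c+Ce^{-cz^2}.$$

**Proof.** The standard Gaussian measure of a dilated Borel set is
$$\mathcal N(yA)=(2\pi)^{-K/2}y^K\int_Ae^{-y^2|x|^2/2}dx.$$
It extends holomorphically in $y$, with
$$|\mathcal N(yA)|\le C\mathcal N\big((\operatorname{Re}y^2)^{1/2}A\big),\qquad|\arg y|\le\pi/8.\tag{8}$$
Split $H_R$ according to the index of the minimum, breaking ties by index, and tilt by $e^{\theta X_k-\theta^2/2}$. This gives
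$$H_R(\theta)=\sum_k\Pr\big(X_l-X_k\ge\theta(1-\rho_{kl})\text{ for all }l\big),$$
with strict inequality for $l<k$. Each term has the form $\mathcal N(\theta A)$, so $|H_\nu|\le C$ on the sector in (8).

Let $G(y)=e^{zy-z^2/2}F_\nu(\min_kx_k>y)$. Then $|\chi_\nu(u)|\le Cz|G(z)|$, and the Fourier transform of $G$ satisfies
$$|\hat G(\omega)|=e^{-\omega^2/2}\,|H_\nu(z+i\omega)|/|z+i\omega|.$$
On the real line $|G|\le2$, and the integral of $|G|$ outside $[z/2,3z/2]$ is at most $Ce^{-z^2/8}$. By (8),
$$|G(y_0+iy_1)|\le Ce^{(y_1^2-(y_0-z)^2)/2},\qquad |y_0-z|\le z/2,\quad|y_1|\le z/8.$$
Shifting the segment $[z/2,3z/2]$ by $\pm iz/8$ shows that $|\hat G(\omega)|\le Ce^{-z^2/50}$ for $|\omega|\ge z/4$.

By Cauchy's estimate, $G'$ is bounded near $z$. Convolve $G$ with a normal density of standard deviation $e^{-z^2/100}$ and invert the Fourier transform. The result is
$$|G(z)|\le\frac Cz\sup_{|\omega|\le z/4}|H_\nu(z+i\omega)|+Ce^{-z^2/100}.$$
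Apply the two constants theorem to $\xi\mapsto H_\nu(z\xi)$ and the segment $[1,2]$. ■

The next lemma is the source of the fourth power of $\ln n$. Fix $\theta\ge1$, an index $k$, and a probability vector $a$ supported on the other indices. Associate with each $R$ the nonnegative numbers
$$v=\theta^2(1-a'Ra),\qquad s=\theta^2(a-e_k)'R(a-e_k).$$

**Lemma 3** *Suppose $|f_\nu(t)|\le\delta(1+|t|)^2$ for all $t$. Let $1\le M\le\theta^2$ be an integer such that*
$$\delta\theta^2\le\exp\{-C_0(\theta^2M^3)^{1/4}\},\tag{9}$$
*where $C_0$ is a large absolute constant. Let $\mathcal K$ be a compact subset of the open right half plane. Then, with constants depending on $\mathcal K$,*
$$\Big|\int e^{-\alpha qv-\beta q^2s}\,d\nu\Big|\le Ce^{-cM}\qquad\text{for }\alpha,\beta\in\mathcal K,\quad1/2\le q\le e^M.$$

**Proof.** The integral is holomorphic and bounded by 2 for $\operatorname{Re}\alpha,\operatorname{Re}\beta>0$. By the two constants theorem in each variable, it suffices to treat $\alpha\in[1,2]$ and $\beta\in[5,6]$. Put $\beta_1=\beta-\alpha/q\in[1,6]$ and
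$$N=\lceil\theta\sqrt M\rceil,\qquad m=\lceil\sqrt{NM}\rceil,\qquad x=e^{-\alpha q(v+s)/N},\qquad y=e^{-\beta_1q^2s/M}.$$
The integrand is $x^Ny^M$, with $x,y\in[0,1]$. Also, $M\le m\le C(\theta^2M^3)^{1/4}$.

We approximate $x^N$ as in Newman and Rivlin (1976), using the random walk formulation of Sachdeva and Vishnoi (2014). If $S$ is a sum of $N$ random signs and $T_j$ are the Chebyshev polynomials, then $x^N=\mathbb ET_{|S|}(x)$. Dropping the event $|S|>m$ gives a polynomial $A(x)$ of degree at most $m$. Its error is at most $2e^{-m^2/(2N)}$, and its absolute coefficients sum to at most $3^m$.

Next, let $\ell(y)=\Pr(\mathrm{Binomial}(4m,y)\ge m)$. Hoeffding's inequality gives $1-\ell(y)\le e^{-m/2}$ for $y\ge1/2$, while $y^M\le2^{-M}$ for smaller $y$. Hence
$$|x^Ny^M-A(x)y^M\ell(y)|\le3e^{-M/2}.$$
The approximant is a combination of monomials $x^jy^l$ with $j\le m\le l\le5m$. Its absolute coefficients sum to at most $3^{5m}$.

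Each monomial is a multiple of a value of the characteristic function. Indeed,
$$f_R\big(t_1e_k+t_2\theta(a-e_k)\big)=\exp\Big\{-\frac{t_1^2}2+\frac{t_1t_2(v+s)}{2\theta}-\frac{t_2^2s}2\Big\}.$$
This equals $e^{-t_1^2/2}x^jy^l$ when
$$t_2=q\sqrt{2l\beta_1/M},\qquad t_1=-\frac{2\theta j\alpha q}{Nt_2}.$$
Here $t_1^2\le8j^2/l\le8m$ and $t_2\le e^{Cm}$. The integral is therefore at most $6e^{-M/2}+e^{Cm}\theta^2\delta$, and (9) completes the proof. ■

For complex $\lambda$ with $\mathbf 1'\lambda=1$, define the entire function
$$\Psi(\lambda)=\int e^{-\theta^2(1-\lambda'R\lambda)/2}\,d\nu(R).$$
It satisfies $|\Psi|\le2$ whenever $\operatorname{Re}\lambda$ is a probability vector. The two sided Laplace transform of $\min(1,e^{y_2},\dots,e^{y_K})$ is $1/\prod_k\lambda_k$, where $\lambda_1=1-\sum_{k>1}\lambda_k$. Inverting it gives
$$H_\nu(\theta)=\frac1{(2\pi)^{K-1}}\int\frac{\Psi(\lambda)}{\prod_k\lambda_k}\,d\tau_2\cdots d\tau_K,\qquad\lambda=\mathbf 1/K+i\tau,\quad\mathbf 1'\tau=0.\tag{10}$$
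The weight is absolutely integrable by Young's convolution inequality. The link with Lemma 3 is
$$\Psi\big((1-p)e_k+pa\big)=\int e^{-pv/2-p(1-p)s/2}\,d\nu,\qquad p\in\mathbb C.\tag{11}$$

**Lemma 4** *If $K=3$ and the hypotheses of Lemma 3 hold, then $|H_\nu(\theta)|\le Ce^{-cM}$.*

**Proof.** We move the contour in (10) onto points of the form (11). For $0<\epsilon\le1$, replace each $\lambda_k$ in the denominator by $\lambda_k+\epsilon$, at a cost of at most $C\epsilon$. The resulting 2-form is holomorphic, hence closed, near the set where $\operatorname{Re}\lambda$ is a probability vector.

Every point of the hexagon $\{\tau:\mathbf 1'\tau=0,\ \sum|\tau_k|=2\}$ has the form $\pm(a-e_k)$. Put
$$w(\tau)=(|\tau_1|,|\tau_2|,|\tau_3|)/2=(e_k+a)/2.$$
Apply Stokes' theorem to the chain
$$\lambda=(1-h)\mathbf 1/3+hw(\tau)+ir\tau,\qquad0\le h\le1,\quad0\le r\le r_1,$$
with $\tau$ on the hexagon. Its boundary has four parts.

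- The face $h=0$ tends to the original contour as $r_1\to\infty$.
- The face $r=r_1$ has area $O(r_1)$. The integrand there is $O(\epsilon^{-1}r_1^{-2})$, because two of the $|\tau_k|$ are at least $1/2$. Its contribution vanishes in the limit.
- The face $r=0$ covers the real triangle $\{0\le\lambda_k\le1/2\}$ twice. Taking $k$ to index the largest coordinate, its points have the form (11) with $p\in[1/2,2/3]$. The weight is at most $C/\epsilon$.
- The face $h=1$ consists of the points (11) with $p=1/2\pm ir$.

On the last face, let $a_1$ and $1-a_1$ be the two free entries of $a$. Up to sign, the form is
$$\frac{\Psi\;p\,dp\,da_1}{(1-p+\epsilon)(pa_1+\epsilon)(p(1-a_1)+\epsilon)}.$$
For each $a_1\in(0,1)$, rotate the rays to $p=1/2+re^{\pm i\pi/3}$. No pole is crossed. In the swept region, $\operatorname{Re}p>0$ and $\operatorname{Re}\{p(1-p)\}\ge1/4+r^2/2$. So $|\Psi|\le2$ there by (11), and the rotation is valid. On the new rays the weight is at most $C/(\epsilon|p|^2)$.

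On these rays and on $[1/2,2/3]$, put $q=|p|$. Both $p/(2q)$ and $p(1-p)/(2q^2)$ stay in a fixed compact subset of the right half plane. Lemma 3 thus gives $|\Psi|\le Ce^{-cM}$ for $|p|\le e^M$, while larger $|p|$ contribute at most $Ce^{-M}/\epsilon$. Altogether,
$$|H_\nu(\theta)|\le C\epsilon+Ce^{-cM}/\epsilon.$$
Take $\epsilon=e^{-cM/2}$. ■

**Proof.** [Theorem 2, upper bound] We may assume that $n$ is large. The empirical copula has expected uniform error $O(n^{-1/2})$, which settles the case $u>n^{-1/4}$. Suppose then that $u\le n^{-1/4}$, so that $z^2\asymp\ln(1/u)$.

In each coordinate, the average absolute difference between the data and their normal scores is the $L_1$ distance between their two empirical distribution functions. Comparing both with $\Phi$ shows that its expectation is $O(n^{-1/2})$. Since $W$ has a finite second moment, $\mathbb E|f_n-f_P|_W\le Cn^{-1/2}$. By Condition 2, $\nu=\hat P-P$ satisfies
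$$|f_\nu|_W\le n^{-1/4}\tag{12}$$
outside an event of probability at most $Cn^{-1/4}$.

The function $f_\nu$ is $2\sqrt K$-Lipschitz, so
$$|f_\nu(t)|^{K+2}\le C(1+|t|)^{K+3}|f_\nu|_W^2.$$
Under (12), we may therefore take $\delta=Cn^{-1/(2K+4)}$ in Lemma 3.

Let $M=\lfloor c_0M_n(u)\rfloor$ with $c_0$ small. If $M=0$, the bound is trivial. Otherwise $z\le C\ln^2n$, and for $z\le\theta\le2z$,
$$M\le\theta^2,\qquad(\theta^2M^3)^{1/4}\le Cc_0^{3/4}\ln n.$$
So (9) holds. Lemmata 4 and 2 give $|\chi_\nu(u)|\le Ce^{-cM}$. The failure of (12) adds at most $Cn^{-1/4}\le Ce^{-M_n(u)/4}$ to the risk. ■

### 4.4 Proof of Theorem 3

Necessity follows from the lower bound in Theorem 2. For sufficiency, we need only consider $u_n\le n^{-1/4}$, and we have $M_n(u_n)\to\infty$. The verification of (9) above holds for every $K$.

Take any sequence of differences of mixing laws $\nu_n$ satisfying (12), and any $\theta_n\in[z_n,2z_n]$. By (11) and Lemma 3 with $q=1$, the corresponding functions $\Psi_n$ tend to zero at every point of the open real simplex. They are holomorphic and bounded by 2 on the tube over that simplex. By Montel's theorem and the identity theorem, they tend to zero throughout the tube.

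Dominated convergence in (10) gives $H_{\nu_n}(\theta_n)\to0$. As the sequences were arbitrary, Lemma 2 shows that $\chi_\nu(u_n)\to0$ uniformly under (12). ■

### 4.5 Proof of Theorem 4

Write $\sigma^2=(1-\rho)/2$. The limit of Hüsler and Reiss (1989) states that $\chi_R(u)\to2\bar\Phi(x)$ whenever $z\to\infty$ and $z\sigma\to x\in[0,\infty]$. Hence
$$\sup_\rho|\chi_R(u)-2\bar\Phi(z\sigma)|\to0.\tag{13}$$

For the negative assertion, compare $\sigma=0$ with $\sigma=1/z\le n^{-2}$. A given pair of observations is discordant with probability $\arccos(\rho)/\pi\le\sigma$. So the two rankings coincide with probability one in the first case, and at least $1/2$ in the second. The targets are $1$ and $2\bar\Phi(1)+o(1)$, which rules out consistency.

For the positive assertion, assume again that $u_n\le n^{-1/4}$, and let $P=P_n$ be arbitrary. Craig's (1991) formula is
$$2\bar\Phi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\alpha)}d\alpha,\qquad x\ge0.$$
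By (13) and dominated convergence, it suffices to estimate $\psi(t)=\int e^{-t^2\sigma^2/2}dP$ at $t=z/\sin\alpha$, for each fixed $\alpha$. Here $t\to\infty$ and $t=o(n/\ln n)$.

Fix $\delta>0$ and let
$$\kappa(x)=\delta^{-1}\int_1^{1+\delta}\cos(vx/2)\,dv.$$
This function is Lipschitz and vanishes at infinity. Let $\mathcal I$ index the $m=\lceil\ln n\rceil$ observations whose first coordinate ranks immediately follow $\lfloor3n/4\rfloor$. Write $Y_i$ for the second coordinates, $S_i$ for their ranks, and $x_*=\Phi^{-1}(3/4)$. Define
$$T=\frac1{m^2}\sum_{i,j\in\mathcal I}1\{S_i,S_j>n/2\}\ \kappa\Big(\frac{t(S_i-S_j)}{n\phi(x_*)}\Big).$$

The first coordinates $x_i$, $i\in\mathcal I$, tend to $x_*$ and have range $O_p(m/n)=o_p(1/t)$. Given all first coordinates,
$$Y_i=\rho_ix_i+\sqrt{1-\rho_i^2}\,Z_i,$$
where the $\rho_i\sim P$ and the standard normal $Z_i$ are all independent.

By Bernstein's inequality on a grid, with probability tending to one, every interval of probability $p$ contains a fraction $p+O(\sqrt{p\ln n/n}+\ln n/n)$ of the $Y$'s. Consequently, uniformly in $i,j$,
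$$t(S_i-S_j)/n=(1+o_p(1))\,t\,[\Phi(Y_i)-\Phi(Y_j)]+o_p(1).$$

We claim that each summand of $T$ with $i\ne j$ differs by $o(1)$ in mean from $\kappa(2t(\sigma_iZ_i-\sigma_jZ_j))$. Fix a large $A$ and distinguish three cases.

- If $t\sqrt{1-\rho^2}>A$ for either index, the arguments of $\kappa$ in both expressions are large with probability tending to one as $A\to\infty$.
- Otherwise, if either correlation is negative, its $Y$ tends to $-x_*$ and its $t\sigma$ diverges. Both expressions tend to zero.
- In the remaining case, $Y_i,Y_j\to x_*$ and $t(Y_i-Y_j)=2t(\sigma_iZ_i-\sigma_jZ_j)+o_p(1)$.

This proves the claim. The approximating V-statistic has a bounded kernel, so
$$T=\delta^{-1}\int_1^{1+\delta}\psi(tv)^2dv+o_p(1)=\psi(t)^2+O(\delta)+o_p(1).$$
As $\psi\ge0$, estimate it by $\sqrt{\max(T,0)}$. This gives $\limsup r_n^*(u_n)\le C\sqrt\delta$, and $\delta$ is arbitrary. ■

### 4.6 Proof of Corollary 1

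By (13) and a union bound, $\chi_R(u)\ge1/2$ when $z$ is large and all $1-\rho_{kl}$ are below a small multiple of $z^{-2}$. Hence $\chi_P(u)\ge c(\ln(1/u))^{-a}$, with $c$ depending on $P$. Under the stated conditions, the risks in Theorems 1 and 2 are of smaller order. ■
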